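# Singular equations under smooth perturbations: Hoelder stability, symmetric matrices and the number of variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $m$ equations of class $C^2$ in $n\ge m$ variables, and a solution at which the Jacobian has corank $k\ge1$. We ask in which dimensions the Aubin property, lower semicontinuity or (for $k\ge2$) calmness, with some Hoelder exponent, can persist under all $C^2$-small perturbations that keep this solution. This is possible exactly if $n-m\ge e(k)$, where $e(k)$ depends on $k$ only and satisfies
$$k+\sqrt{2k}-\tfrac14\log_2k-8\ \le\ e(k)\ <\ k+\sqrt{2k}.$$
Explicit quadratic systems yield the upper bound, with exponent $\frac12$. The lower bound rests on an estimate of Adams–Lax–Phillips type for arbitrary corank: a linear space of real symmetric $N\times N$ matrices whose nonzero elements have corank less than $s\le N$ has dimension at most $\frac12\big(s+6+\frac12\log_2(N/s)\big)^2$. This estimate is asymptotically exact if $s/\log N\to\infty$.

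**Key words.** Hoelder stability, Aubin property, calmness, nonlinear perturbations, quadratic forms, spaces of symmetric matrices.

**Mathematics Subject Classification.** 49J53, 90C31, 15A63, 55N15.

## 1 Introduction

Our subject is the local behavior of the solution sets
$$S(p)=\{x\in B\mid f(x)=p(x)\},\qquad p\in P:=C^2(B,\mathbb R^m). \tag{1.1}$$
Here $B$ is the closed unit ball of $\mathbb R^n$, and we suppose throughout that
$$f\in P,\qquad f(0)=0,\qquad n\ge m,\qquad k:=m-\operatorname{rank}Df(0)\ge1. \tag{1.2}$$
We call $k$ the corank of $Df(0)$. Constant functions $p$ are the canonical perturbations.

Kummer [20] characterized calmness, lower semicontinuity and the Aubin property with a Hoelder exponent $q$ by the convergence of descent schemes. His setting includes parameters that are functions, as in (1.1); see [20, (1.4), (1.5)]. In [20, Sect. 2.2] he recalls that the Aubin property with $q=1$ survives nonlinear perturbations, whereas calmness can be lost. In [20, Sects. 4.2, 4.3], second derivatives serve to establish calmness with $q=\frac12$ at singular points of inequality systems. We study how far these two aspects can be combined for equations: *how singular can a system be if its Hoelder stability survives smooth perturbations?*

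For canonical perturbations the dimensions impose no restriction. For instance, $f(x)=(x_1^3,\dots,x_k^3)$ has the Aubin property with $q=\frac13$. For general perturbations we obtain the following answer (Theorem 4.2). The least possible surplus $n-m$ of variables is
$$e(k)=k+\sqrt{2k}-r(k),\qquad 0<r(k)\le 8+\tfrac14\log_2k. \tag{1.3}$$
It is the same for the Aubin property, for lower semicontinuity and, if $k\ge2$, for calmness. It does not decrease if the exponent is allowed to be arbitrarily small and to depend on the perturbation. The integers $k$ with $r(k)>8+t$ have upper density at most $4^{-t}$. Moreover, $e(k)=k$ holds only for $k=1,2,4,8$.

Perturbations of Hoelder metric regularity have been studied in [11, 13, 16]. For $C^2$ data, our question leads to the condition that each nonzero multiplier produces a quadratic form with at least $k$ negative eigenvalues on $\ker Df(0)$. This index condition is classical. It is the openness test in [3] and [4, Chap. 20], and it is basic for Arutyunov's theory of abnormal points [5]. Square-root estimates at such points can be found in [6]. We include the reduction to this condition (Prop. 2.1) as a tool and claim no novelty for it. Our contribution concerns the dimensions in which the condition can hold.

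The main step is Lemma 2.2 on symmetric matrices. For $1\le s\le N$, let $\kappa(N,s)$ be the largest dimension of a linear space of real symmetric $N\times N$ matrices whose nonzero elements have corank less than $s$. The following is known.

- Generic subspaces show that $\kappa(N,s)\ge s(s+1)/2$.
- Adams, Lax and Phillips [2] determined $\kappa(N,1)$. Related problems for very small corank are treated in [8, 9].
- Falikman, Friedland and Loewy [12] proved $\kappa(N,s)=s(s+1)/2$ if $N\equiv\pm s \pmod{2^{\lceil\log_22s\rceil}}$. By Friedland and Krattenthaler [14], these are exactly the cases in which the variety of matrices of corank at least $s$ has odd degree. Certain cases of even degree are treated in [15].

For (1.3) we need $s$ of order $\sqrt N$, without any congruence condition. We prove that, for even $s<N$,
$$\kappa(N,s)\le \tfrac12s(s+1)+2\nu(\theta)+3. \tag{1.4}$$
Here $\nu$ is the 2-adic valuation, and $\theta$ is the degree of the corresponding variety for the halved data $N/2$, $s/2$. That the valuations of such degrees should matter was suggested in [14]. It follows that $\kappa(N,s)\sim s^2/2$ whenever $s/\log N\to\infty$. We know of no earlier bound with this consequence.

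The proof integrates a K-theoretic Euler class over a flag manifold. This kind of argument is familiar from integrality and non-immersion theorems [22], which were applied to Hermitian matrices in quantum tomography [17, 19]. The upper bound in (1.3) uses the real form of a construction from the latter field, due to Chen et al. [10].

Section 2 contains the definitions, the reduction and the basic lemma. Section 3 derives the lower bounds. Section 4 presents the examples and the main theorem.

**Notations:** Euclidean norms are written as $|\cdot|$, and $B(x,\varepsilon)$ is a closed ball. The norm in $P$ is $\|p\|=\max_{x\in B}\max\{|p(x)|,\|Dp(x)\|,\|D^2p(x)\|\}$. By $\mathrm{Sym}(N)$ we denote the real symmetric $N\times N$ matrices, and by $\operatorname{ind}A$ the number of negative eigenvalues of $A$. For a positive rational $z$, $\nu(z)$ is the exponent of 2 in $z$.

## 2 Persistent Hoelder stability and the basic Lemma

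### 2.1 Stability properties

We use the properties of [20, Def. 1].

**Definition 1.** Let $G$ be a multifunction from a normed space into $B$, with $0\in G(0)$, and let $q>0$. Consider the implication
$$x\in G(p)\cap B(0,\varepsilon)\ \Rightarrow\ G(\pi)\cap B(x,L\|p-\pi\|^q)\ne\emptyset. \tag{2.1}$$
At $(0,0)$, the mapping $G$

(D1) has the *Aubin property* $[q]$ if, for certain $\varepsilon,\delta,L>0$, (2.1) holds for all $p,\pi\in B(0,\delta)$;

(D2) is *calm* $[q]$ if this holds with the restriction $\pi=0$;

(D3) is *l.s.c.* $[q]$ if this holds with the restriction $p=0$, $x=0$. $\diamond$

For $g\in P$ and $y\in\mathbb R^m$ put $g^{-1}(y)=\{x\in B\mid g(x)=y\}$.

**Definition 2.** One of these properties is *persistent* for $f$ if there is some $\delta>0$ such that, for each $g\in P$ with $g(0)=0$ and $\|g-f\|<\delta$, the mapping $g^{-1}$ has this property at $(0,0)$ with some exponent $q>0$. $\diamond$

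The exponent and all constants may depend on $g$.

### 2.2 Reduction to quadratic forms

Put
$$K=\ker Df(0),\qquad \Lambda=(\operatorname{Im}Df(0))^\perp,\qquad N=\dim K=n-m+k .$$
For $\lambda\in\Lambda$, let $A(\lambda)$ be the restriction of the form $\langle\lambda,D^2f(0)[\cdot,\cdot]\rangle$ to $K$. Thus $A$ is a linear map from the $k$-dimensional space $\Lambda$ to $\mathrm{Sym}(N)$. The index condition is
$$\operatorname{ind}A(\lambda)\ge k\qquad\forall\lambda\ne0. \tag{2.2}$$
It fails if and only if there are $\lambda$ and $W$ such that
$$\lambda\in\Lambda,\quad|\lambda|=1,\qquad W\subset K,\quad\dim W=n-m+1,\qquad A(\lambda)\ge0\text{ on }W. \tag{2.3}$$

**Proposition 2.1.** *Suppose (1.2). The following are equivalent.*

(i) *Condition (2.2) holds.*

(ii) *$S$ (1.1) has the Aubin property $[\frac12]$ at $(0,0)$.*

(iii) *The Aubin property is persistent for $f$.*

(iv) *Lower semicontinuity is persistent for $f$.*

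*If $k\ge2$, they are also equivalent to*

(v) *Calmness is persistent for $f$.* $\diamond$

*Proof.* Since $g^{-1}(y)=S(f-g+y)$, (ii) implies (iii). Clearly, (iii) implies (iv) and (v).

*(i) ⇒ (ii):* Let (ii) fail. Taking $\varepsilon=1/j$, $\delta=j^{-4}$ and $L=j$, we find $p_j,\pi_j$ and $x_j\in S(p_j)$ that violate (2.1). Put $g_j=f-\pi_j$, and let $z_j$ minimize
$$|g_j(z)|+j^{-2}|z-x_j|^2\quad\text{on }B.$$
Comparison with $z=x_j$ gives $|z_j-x_j|\le j\|p_j-\pi_j\|^{1/2}$. Hence $z_j\to0$ and $g_j(z_j)\ne0$.

Put $\lambda_j=g_j(z_j)/|g_j(z_j)|$. The first order condition yields $Dg_j(z_j)^T\lambda_j\to0$. Choose a subspace $W_j$ of dimension $n-m+1$ that $Dg_j(z_j)$ maps into $\mathbb R\lambda_j$. For $h\in W_j$, the second derivative of $|g_j|$ at $z_j$ in direction $h$ equals $\langle\lambda_j,D^2g_j(z_j)[h,h]\rangle$. So the second order condition reads
$$\langle\lambda_j,D^2g_j(z_j)[h,h]\rangle\ge-2j^{-2}|h|^2\qquad\forall h\in W_j .$$
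Along a subsequence, $\lambda_j\to\lambda\in\Lambda$ and $W_j\to W$. Since $Dg_j(z_j)h=\langle Dg_j(z_j)^T\lambda_j,h\rangle\lambda_j$ on $W_j$, we have $W\subset K$. Thus (2.3) holds.

*(iv) ⇒ (i):* Suppose (2.3). Both $K\cap W^\perp$ and $\Lambda\cap\lambda^\perp$ have dimension $k-1$. Let $E$ be a linear map that sends the first space isomorphically onto the second and vanishes on $W+K^\perp$. For each $\varepsilon>0$, the matrix $J=Df(0)+\varepsilon E$ satisfies
$$\ker J=W,\qquad\operatorname{Im}J=\lambda^\perp. \tag{2.4}$$
Put $g(x)=f(x)+\varepsilon Ex+\varepsilon|x|^2\lambda$. Assume that $g(x_j)=-t_j\lambda$ with $t_j>0$ and $x_j\to0$. We may suppose $x_j/|x_j|\to h$. The component in $\lambda^\perp$ gives $Jh=0$, so $h\in W$. The component along $\lambda$ gives
$$0\ge\lim\,\langle\lambda,g(x_j)\rangle/|x_j|^2=\tfrac12A(\lambda)[h,h]+\varepsilon>0,$$
a contradiction. Hence some neighborhood of $0$ contains no solution of $g(x)=-t\lambda$ for any $t>0$. So $g^{-1}$ is not l.s.c. $[q]$ for any $q$.

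*(v) ⇒ (i) for $k\ge2$:* Suppose (2.3). The least eigenvalue of $A(\cdot)|_W$ is nonnegative at $\lambda$ and nonpositive at $-\lambda$. The unit sphere of $\Lambda$ is connected, so we may choose $\lambda$ such that this eigenvalue is zero. Let $h\in W$ be a corresponding unit eigenvector.

Put $g_0(x)=f(x)+\varepsilon Ex$, with $E$ as above. By (2.4), the set $\{x\mid g_0(x)\in\mathbb R\lambda\}$ is, near $0$, a $C^2$ manifold with tangent space $W$. Parametrize it as $x(u)$, $u\in W$, such that $\Pi x(u)=u$ for the orthogonal projection $\Pi$ onto $W$. The $C^2$ function
$$\psi(u)=\tfrac12A(\lambda)[u,u]+e^{-1/|u|^2}-\langle\lambda,g_0(x(u))\rangle,\qquad\psi(0)=0,$$
has vanishing first and second derivatives at $0$. Let $\zeta$ be smooth, compactly supported and equal to 1 near $0$. Then
$$g(x)=g_0(x)+\zeta(x/\varrho)\,\psi(\Pi x)\,\lambda$$
tends to $g_0$ in $P$ as $\varrho\downarrow0$. Near $0$, all zeros of $g$ lie on the manifold, and there
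$$g(x(u))=\big(\tfrac12A(\lambda)[u,u]+e^{-1/|u|^2}\big)\lambda .$$
So $0$ is an isolated zero of $g$. On the other hand, $|x(th)|\ge t$ and $|g(x(th))|=e^{-1/t^2}$ for small $t>0$. Thus $g^{-1}$ is not calm $[q]$ for any $q$. $\square$

The function $f(x)=x^2$ on $\mathbb R$ shows that $k\ge2$ is needed in (v). The exponent in (ii) cannot be increased, since $\langle\lambda,f(x)\rangle=O(|x|^2)$ for $\lambda\in\Lambda$.

**Definition 3.** Let $e(k)$ be the least value of $N-k$ such that some linear map $A:\mathbb R^k\to\mathrm{Sym}(N)$ satisfies (2.2). $\diamond$

Such maps exist by Lemma 4.1 below. Applied to $\pm\lambda$, (2.2) gives
$$\operatorname{rank}A(\lambda)\ge2k\qquad\forall\lambda\neq0. \tag{2.5}$$
In particular, $e(k)\ge k$.

### 2.3 Some known results on vector bundles and symmetric functions

Let $KU(Y)$ be the Grothendieck ring of complex vector bundles on a compact space $Y$. We need five standard facts.

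**(F1)** If a complex bundle $E$ has a section without zeros, then $\sum_j(-1)^j\wedge^jE^*=0$ in $KU(Y)$. This is the exactness of the Koszul complex.

**(F2)** Let $\mathcal L$ be the complexified tautological line bundle on $\mathbb{RP}^{k-1}$. Then $\mathcal L^2=1$, and $1-\mathcal L$ has additive order $2^{\lfloor(k-1)/2\rfloor}$ [1, Thm. 7.3].

**(F3)** For a compact complex manifold $F$, the Gysin homomorphism $KU(F\times Y)\to KU(Y)$ sends $E\boxtimes y$ to $\chi(F,E)\,y$. Here $E$ is a holomorphic bundle on $F$ and $\chi(F,E)\in\mathbb Z$ is its holomorphic Euler characteristic. See [18, Chaps. IV, V], together with the Riemann–Roch theorem.

**(F4)** Let a compact torus act holomorphically on $F$ and $E$, with finitely many fixed points $z\in F$. Then
$$\sum_z\frac{\operatorname{char}E_z}{\prod_\alpha(1-\alpha^{-1})},$$
where $\alpha$ runs through the characters of the tangent space at $z$, is a Laurent polynomial on the torus. Its value at the identity is $\chi(F,E)$. This is the Atiyah–Bott formula [7].

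**(F5)** Let $1\le a\le b$, and let $s_\Delta$ be the Schur polynomial of the staircase partition $\Delta=(a,a-1,\dots,1)$. Then
$$\frac1{(b-a)!}\sum_{w\in\mathfrak S_b}w\Bigg(\prod_{i\le a}u_i^{a+1-i}\prod_{i\le a,\ i<j\le b}\frac{u_i+u_j}{u_i-u_j}\Bigg)=s_\Delta(u_1,\dots,u_b). \tag{2.6}$$
The left side is Schur's function $P_\Delta$; see [21, III (2.2) and III.8, Ex. 3].

All hook lengths of $\Delta$ are odd. So the hook-content formula [21, I.3, Ex. 4] gives, with $b$ arguments,
$$s_\Delta(1,\dots,1)=\frac1{H_a}\prod_{1\le i\le j\le a}(b-a+i+j-1), \tag{2.7}$$
where $H_a$ is an odd integer independent of $b$. For $b=a$ we have $s_\Delta=\prod_iu_i\prod_{i<j}(u_i+u_j)$, and (2.7) equals $2^{a(a-1)/2}$. Consequently,
$$s_\Delta(1,\dots,1)=2^{a(a-1)/2}\,\theta(a,b),\qquad\theta(a,b):=\prod_{1\le i\le j\le a}\frac{b-a+i+j-1}{i+j-1}, \tag{2.8}$$
and the product of the denominators in $\theta(a,b)$ has valuation $a(a-1)/2$.

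The number $\theta(a,b)$ is the degree of the variety of complex symmetric $b\times b$ matrices of corank at least $a$; cf. [14, (1.3)]. The proofs do not use this interpretation.

### 2.4 The basic statement

*Motivation:* We look for a matrix in a given family that vanishes on some subspace of dimension $2a$. If the unknown subspace is split into $a$ oriented planes, all but $a$ of the real equations combine into complex ones. We can therefore use complex K-theory without complexifying the problem, which would cost a factor 2 in the estimate.

**Lemma 2.2.** *Let $1\le a<b$, and let $A$ be a continuous map from the unit sphere of $\mathbb R^k$ to $\mathrm{Sym}(2b)$ such that*
$$A(-\lambda)=-A(\lambda)\quad\text{and}\quad\dim\ker A(\lambda)<2a\qquad\forall\lambda .$$
*Then*
$$k\le a(2a+1)+2\,\nu(\theta(a,b))+3.\qquad\diamond \tag{2.9}$$

*Proof.* *The flag manifold:* Let $F$ consist of all tuples $(W_1,\dots,W_a)$ of mutually orthogonal oriented planes in $\mathbb R^{2b}$. Denote the orthogonal complement of their sum by $W_0$. Then
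$$F=SO(2b)/H,\qquad H=SO(2)^a\times SO(2b-2a).$$
The base point consists of the first $a$ coordinate planes. Each oriented plane is a complex line. Let $t_1,\dots,t_b$ be the characters by which the torus $SO(2)^b$ acts on the coordinate planes.

The group $H$ is the centralizer of a torus, so $F$ is a compact complex homogeneous manifold. We choose the complex structure whose tangent characters at the base point are the positive roots of $SO(2b)$ that are not roots of $H$, namely
$$t_it_j,\quad t_it_j^{-1}\qquad(i\le a,\ i<j\le b). \tag{2.10}$$
Every complex representation of $H$ defines a homogeneous holomorphic bundle on $F$.

*A section without zeros:* The symmetric matrices that vanish on $W_1+\dots+W_a$ form the space $\mathrm{Sym}^2W_0$. Its orthogonal complement in $\mathrm{Sym}(2b)$ defines the real bundle
$$\xi=\bigoplus_{1\le i\le a}\mathrm{Sym}^2W_i\ \oplus\bigoplus_{1\le i<j\le a}W_i\otimes_{\mathbb R}W_j\ \oplus\bigoplus_{1\le i\le a}W_i\otimes_{\mathbb R}W_0 .$$
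Give each tensor product the complex structure of its first factor. Each $\mathrm{Sym}^2W_i$ is the sum of a trivial real line and its traceless part, which is a complex line with character $t_i^2$. Hence
$$\xi=\eta\oplus\mathbb R^a,$$
where $\eta$ is a homogeneous complex bundle. Its characters are $t_i^2$ $(i\le a)$ and those in (2.10).

The orthogonal projection of $A(\lambda)$ onto $\xi$ never vanishes, because $\dim\ker A(\lambda)<2a$. It is odd in $\lambda$. Embed $\mathbb R^a$ into $\mathbb C^c$, where $c=\lceil a/2\rceil$. We obtain a section without zeros of $(\eta\oplus\mathbb C^c)\boxtimes\mathcal L$ over $F\times\mathbb{RP}^{k-1}$. By (F1) and $\mathcal L^*\cong\mathcal L$,
$$\sum_j\wedge^j\eta^*\boxtimes(-\mathcal L)^j(1-\mathcal L)^c=0 .$$
From $\mathcal L^2=1$ we get $-\mathcal L(1-\mathcal L)=1-\mathcal L$ and $(1-\mathcal L)^c=2^{c-1}(1-\mathcal L)$. With $\wedge\eta^*=\bigoplus_j\wedge^j\eta^*$, the relation becomes
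$$2^{c-1}\wedge\eta^*\boxtimes(1-\mathcal L)=0 .$$
Multiply by any holomorphic bundle $V$ on $F$, and apply (F3) and (F2). This gives
$$2^{\lfloor(k-1)/2\rfloor}\quad\text{divides}\quad2^{c-1}\,\chi(F,V\otimes\wedge\eta^*). \tag{2.11}$$

*Computation of $\chi$:* Put $u_j=t_j+t_j^{-1}$. Let $V$ be the homogeneous bundle with character
$$t_a\prod_{i<a}t_i^2\,u_i^{\,a-1-i}.$$
We have
$$1+t_i^{-2}=t_i^{-1}u_i,\qquad(1\pm t_i^{-1}t_j^{-1})(1\pm t_i^{-1}t_j)=t_i^{-1}(u_i\pm u_j).$$
So the base point contributes to (F4), for $E=V\otimes\wedge\eta^*$, the term
$$u_a\prod_{i<a}t_i\,u_i^{\,a-i}\prod_{i\le a,\ i<j\le b}\frac{u_i+u_j}{u_i-u_j}. \tag{2.12}$$

The fixed points of the torus are the ordered selections of $a$ distinct coordinate planes, each with either orientation. Reversing the orientation of $W_i$ replaces $t_i$ by $t_i^{-1}$ in (2.12) and leaves all $u_j$ unchanged. Summation over the two orientations of $W_i$ therefore turns $t_i$ into $u_i$ if $i<a$, and gives a factor 2 if $i=a$. The remaining sum over the selections is the one in (2.6). Thus the total is $2s_\Delta(u_1,\dots,u_b)$.

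At the identity, all $u_j$ equal 2. Since $s_\Delta$ is homogeneous of degree $a(a+1)/2$, (2.8) yields
$$\chi(F,V\otimes\wedge\eta^*)=2^{a^2+1}\,\theta(a,b)\neq0 .$$

*Conclusion:* Now (2.11) gives $\lfloor(k-1)/2\rfloor\le a^2+c+\nu(\theta(a,b))$. Because $2c\le a+1$, this implies (2.9). $\square$

With $N=2b$ and $s=2a$, the lemma proves (1.4).

## 3 Consequences of Lemma 2.2

### 3.1 The power of 2 in $\theta(a,b)$

Let $\tau$ be the largest valuation of an integer in $[b-a+1,\,b+a-1]$, and put
$$\beta=\tau-\log_2a. \tag{3.1}$$
The interval contains $2a-1$ consecutive integers, and some power of 2 lies in $[a,2a-1]$. Hence
$$1\le2^\beta\le(b+a-1)/a. \tag{3.2}$$

**Lemma 3.1.** *Under the hypotheses of Lemma 2.2,*
$$\sqrt{2k}\le2a+3+\beta/2.\qquad\diamond \tag{3.3}$$

*Proof.* For $T=2^t$, $1\le t\le\tau$, we count the pairs $(i,j)\in\{1,\dots,a\}^2$ such that $T$ divides $b-a+i+j-1$.

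Write $a=uT+v$ with $0\le v<T$. In $\{1,\dots,a\}$, exactly $v$ residue classes modulo $T$ occur $u+1$ times, and the others occur $u$ times. So the number of ordered pairs is at most
$$u^2T+2uv+v=\frac{a^2}T+v\Big(1-\frac vT\Big)\le\frac{a^2}T+\min\Big\{\frac T4,\,a\Big\}.$$
The number of pairs with $i=j$ is at most $2a/T+1$. These two numbers add up to twice the number of pairs with $i\le j$.

Sum over $t$, and subtract $a(a-1)$ for the denominators in (2.8). This gives
$$2\nu(\theta(a,b))\le3a+\tau+\sum_{t=1}^\tau\min\{2^{t-2},a\}.$$
The terms with $2^t\le2a$ have sum less than $a$. There are at most $\beta$ further terms. Also $\tau=\beta+\log_2a\le\beta+a-1$. Therefore
$$2\nu(\theta(a,b))\le5a-1+(a+1)\beta .$$
Now (2.9) yields $2k\le4a^2+12a+4+(2a+2)\beta\le(2a+3+\beta/2)^2$. $\square$

### 3.2 Spaces of symmetric matrices of bounded corank

**Theorem 3.2.** *For all $1\le s\le N$,*
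$$\tfrac12s(s+1)\le\kappa(N,s)\le\tfrac12\Big(s+6+\tfrac12\log_2\frac Ns\Big)^2. \tag{3.4}$$
*In particular, $\kappa(N,s)\sim s^2/2$ if $s/\log N\to\infty$.* $\diamond$

*Proof.* The matrices of corank at least $s$ form an algebraic cone of codimension $s(s+1)/2$. A generic subspace of that dimension meets the cone only at $0$. This is the known lower bound.

For the upper bound, take an admissible space of dimension $k$. If $N$ is odd, append a zero row and a zero column. Let $2b\in\{N,N+1\}$ be the resulting size, and let $2a$ be the least even integer with $2a\ge s+2b-N$. All nonzero elements then have corank less than $2a$. Moreover,
$$a\le b,\qquad2a\le s+2,\qquad b/a\le N/s.$$
If $a=b$, then $\sqrt{2k}\le N+1\le s+3$. If $a<b$, then $\beta\le1+\log_2(N/s)$ by (3.2), and (3.3) gives the assertion. $\square$

### 3.3 Lower bounds for $e(k)$

**Proposition 3.3.**

(i) *For all $k\ge1$, we have $e(k)\ge k+\sqrt{2k}-\frac14\log_2k-8$.*

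(ii) *For each $t\ge0$, the set of $k$ with $e(k)<k+\sqrt{2k}-8-t$ has upper density at most $4^{-t}$.*

(iii) *$e(k)=k$ holds if and only if $k\in\{1,2,4,8\}$.* $\diamond$

*Proof.* For (i) and (ii) we may suppose $k\ge2$. Put $d=e(k)-k\ge0$, and let $A:\mathbb R^k\to\mathrm{Sym}(2k+d)$ satisfy (2.2). Put
$$a=\lceil d/2\rceil+1,\qquad b=k+\lceil d/2\rceil>a.$$
After adding a zero row and column if necessary, the matrices have size $2b$. By (2.5), their corank is at most $2a-2$. So Lemma 3.1 applies and gives
$$\sqrt{2k}\le2a+3+\beta/2\le d+6+\beta/2. \tag{3.5}$$
The interval that defines $\tau$ is now $[k,\,k+2a-2]$.

We first show that
$$a\ge\sqrt k/6. \tag{3.6}$$
By (3.2), $2^\beta\le(k+2a-2)/a\le k$. If (3.6) fails, then $\sqrt k>6$. Since $\sqrt2-\frac13>1$, the first inequality in (3.5) then gives $\sqrt k<3+\log_2\sqrt k$. This is false for $\sqrt k>6$.

(i) By (3.2) and (3.6), $2^\beta\le6\sqrt k+2\le8\sqrt k$. Hence $\beta/2\le\frac32+\frac14\log_2k$. Insert this into (3.5).

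(ii) Let $d<\sqrt{2k}-8-t$ and $X<k\le2X$. By (3.5), $\beta>2t+4$. With (3.6), this gives
$$2^\tau=a2^\beta>\tfrac83\,4^t\sqrt X .$$
Let $T$ be the least power of 2 that exceeds the right-hand side. Since $2a-2\le d+1<2\sqrt X$, the interval $[k,k+2\sqrt X]$ contains a multiple of $T$. The number of such $k\in(X,2X]$ is at most
$$(X/T+2)(2\sqrt X+1)\le\tfrac34\,4^{-t}X+O(\sqrt X).$$
Summation over dyadic intervals proves (ii).

(iii) If $e(k)=k$, then all $A(\lambda)\in\mathrm{Sym}(2k)$ with $\lambda\ne0$ are regular. By [2], $\kappa(2k,1)=\rho(k)+1$. Here the Radon–Hurwitz number is $\rho(k)=2^i+8j$, where $\nu(k)=i+4j$ and $0\le i\le3$. The inequality $k\le\rho(k)+1$ holds only for $k=1,2,4,8$.

Conversely, for these $k$ identify $\mathbb R^k$ with the reals, complex numbers, quaternions or octonions. For $\lambda\ne0$, the bilinear form $\langle\lambda,uv\rangle$ is nondegenerate. As a quadratic form in $(u,v)\in\mathbb R^{2k}$, it therefore has $k$ negative eigenvalues. $\square$

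## 4 Stable systems with few variables

### 4.1 Explicit quadratic forms

The following construction is the real version of the one given for Hermitian matrices in [10]. Let $N=2k+d$ with $d\ge0$. For integers $t$, put
$$I_t=\{(i,j)\mid1\le i<j\le N,\ i+j=t\},$$
and define
$$Q_{t,l}(z)=\sum_{(i,j)\in I_t}i^{\,l}\,z_iz_j\qquad\text{for }0\le l\le|I_t|-k. \tag{4.1}$$

**Lemma 4.1.** *There are $(d+1)(d+2)/2$ forms (4.1). Each nontrivial linear combination of them has at least $k$ negative eigenvalues. Consequently, $e(k)<k+\sqrt{2k}$.* $\diamond$

*Proof.* The number of forms is the number of pairs that remain when the (at most) $k-1$ pairs nearest to the diagonal are removed from each $I_t$. The differences $j-i$ in $I_t$ are $1,3,5,\dots$ or $2,4,6,\dots$. So exactly the pairs with $j-i\ge2k-1$ remain. Their number is $(d+1)(d+2)/2$.

Let $M$ be the Hessian of a nontrivial combination. Its diagonal is zero. On $I_t$ we have $M_{ij}=\varphi_t(i)$, where $\varphi_t$ is a polynomial of degree at most $|I_t|-k$, and $\varphi_t=0$ if $|I_t|<k$.

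Take the least $t$ with $\varphi_t\ne0$. Then $M_{ij}=0$ whenever $i+j<t$. By the degree bound, there are $k$ pairs $(i_\mu,j_\mu)\in I_t$ with $i_1<\dots<i_k$ and $M_{i_\mu j_\mu}\ne0$. The principal submatrix with indices $i_1,\dots,i_k,j_1,\dots,j_k$ has the form
$$\begin{pmatrix}0&C\\C^T&D\end{pmatrix}.$$
For $\mu<\mu'$ we have $i_\mu+j_{\mu'}<t$. Thus $C$ is triangular with nonzero diagonal. The submatrix is therefore regular, and its quadratic form vanishes on a subspace of dimension $k$. So it has $k$ positive and $k$ negative eigenvalues. Hence $\operatorname{ind}M\ge k$.

Finally, let $d\ge0$ be minimal with $(d+1)(d+2)\ge2k$. Any $k$ of the forms then define a map that satisfies (2.2), so $e(k)\le k+d$. Minimality gives $d^2\le d(d+1)<2k$. $\square$

**Example 1.** For $k=3$ and $d=1$ we obtain $f:\mathbb R^7\to\mathbb R^3$,
$$f(x)=(x_1x_6+x_2x_5+x_3x_4,\ \ x_1x_7+x_2x_6+x_3x_5,\ \ x_2x_7+x_3x_6+x_4x_5).$$
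Although $Df(0)=0$, the mapping $S$ (1.1) has the Aubin property $[\frac12]$ at the origin. By Prop. 2.1 and Prop. 3.3(iii), no system of three $C^2$ equations in six variables with $Df(0)=0$ has this property. $\diamond$

### 4.2 The minimal number of variables

**Theorem 4.2.** *Let $1\le k\le m\le n$.*

(i) *Let $f$ satisfy (1.2). Suppose that the Aubin property or lower semicontinuity is persistent for $f$, or that $k\ge2$ and calmness is persistent for $f$. Then $n-m\ge e(k)$.*

(ii) *If $n-m\ge e(k)$, there is a polynomial map $f$ of degree two that satisfies (1.2) and for which $S$ (1.1) has the Aubin property $[\frac12]$ at $(0,0)$. All three properties are persistent for this $f$, with exponent $\frac12$.*

(iii) *For every $k$,*
$$k+\sqrt{2k}-\tfrac14\log_2k-8\ \le\ e(k)\ <\ k+\sqrt{2k}. \tag{4.2}$$
*For each $t\ge0$, the term $\frac14\log_2k$ can be replaced by $t$ outside a set of integers $k$ of upper density at most $4^{-t}$. Moreover, $e(k)\ge k$, with equality exactly for $k=1,2,4,8$.* $\diamond$

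*Proof.* (i) By Prop. 2.1, condition (2.2) holds with $N=n-m+k$. Apply Definition 3.

(ii) Put $N=n-m+k$. By Definition 3, after adding zero rows and columns, some linear $A:\mathbb R^k\to\mathrm{Sym}(N)$ satisfies (2.2). Write $A(\lambda)=\sum_i\lambda_iA_i$ and define
$$f(y,z)=\big(y,\ \tfrac12z^TA_1z,\ \dots,\ \tfrac12z^TA_kz\big),\qquad(y,z)\in\mathbb R^{m-k}\times\mathbb R^N .$$
This map has corank $k$ at $0$, and its forms in the sense of Sect. 2.2 are the given $A(\lambda)$. So Prop. 2.1 applies.

(iii) Combine (2.5), Prop. 3.3 and Lemma 4.1. $\square$

We add two interpretations.

*Additional constraints:* Let $f$ satisfy (1.2) with $n-m<e(k)$. The proof of Prop. 2.1 provides an arbitrarily small polynomial perturbation of degree two, which keeps the solution $0$, and a fixed neighborhood of $0$ in which the perturbed equation is unsolvable for certain arbitrarily small right-hand sides. Further inequalities or abstract constraints only remove solutions. So they cannot restore lower semicontinuity or the Aubin property.

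*Solution schemes:* By [20, Thm. 4.6], calmness $[q]$ holds exactly if the stepsize parameters of procedure S3 have a common positive lower bound for all initial points near the reference point. Let $f$ satisfy (1.2) with $k\ge2$ and $n-m<e(k)$. Then there are $g$ with $g(0)=0$, arbitrarily close to $f$ in $P$, such that S3 applied to $g(x)=0$ has no such bound for any exponent $q$. For the systems in Theorem 4.2(ii), the exponent $q=\frac12$ works for all nearby $g$ with $g(0)=0$.

The exact value of $e(k)$ for general $k$ remains open. In particular, we do not know whether the logarithmic term in (4.2) can be omitted.

## References

[1] J.F. Adams. Vector fields on spheres. *Annals of Mathematics*, 75: 603–632, 1962.

[2] J.F. Adams, P.D. Lax and R.S. Phillips. On matrices whose real linear combinations are nonsingular. *Proc. Amer. Math. Soc.*, 16: 318–322, 1965. Correction: 17: 945–947, 1966.

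[3] A.A. Agrachev and A.V. Sarychev. Abnormal sub-Riemannian geodesics: Morse index and rigidity. *Ann. Inst. H. Poincaré, Anal. Non Linéaire*, 13: 635–690, 1996.

[4] A.A. Agrachev and Yu.L. Sachkov. *Control Theory from the Geometric Viewpoint*. Springer, Berlin, 2004.

[5] A.V. Arutyunov. *Optimality Conditions: Abnormal and Degenerate Problems*. Kluwer, Dordrecht, 2000.

[6] A.V. Arutyunov and D.Yu. Karamzin. Square-root metric regularity and related stability theorems for smooth mappings. *SIAM J. Optimization*, 31: 1380–1409, 2021.

[7] M.F. Atiyah and R. Bott. A Lefschetz fixed point formula for elliptic complexes II. Applications. *Annals of Mathematics*, 88: 451–491, 1968.

[8] A. Causin. On the dimension of some real, bounded rank, matrix spaces. arXiv:0911.1810, 2009.

[9] A. Causin and G.P. Pirola. A note on spaces of symmetric matrices. arXiv:math/0702270, 2007.

[10] J. Chen, H. Dawkins, Z. Ji, N. Johnston, D. Kribs, F. Shultz and B. Zeng. Uniqueness of quantum states compatible with given measurement results. *Physical Review A*, 88: 012109, 2013.

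[11] N.D. Cuong. Lyusternik–Graves theorem for Hölder metric regularity. arXiv:2311.16731, 2023.

[12] D. Falikman, S. Friedland and R. Loewy. On spaces of matrices containing a nonzero matrix of bounded rank. *Pacific J. Mathematics*, 207: 157–176, 2002.

[13] H. Frankowska and M. Quincampoix. Hölder metric regularity of set-valued maps. *Mathematical Programming*, 132: 333–354, 2012.

[14] S. Friedland and C. Krattenthaler. 2-adic valuations of certain ratios of products of factorials and applications. arXiv:math/0508498, 2005.

[15] S. Friedland and A. Libgober. Generalizations of the odd degree theorem and applications. *Israel J. Mathematics*, 136: 353–371, 2003.

[16] Y. He and K.F. Ng. Stability of $p$-order metric regularity. *Vietnam J. Mathematics*, 46: 285–291, 2018.

[17] T. Heinosaari, L. Mazzarella and M.M. Wolf. Quantum tomography under prior information. *Comm. Math. Phys.*, 318: 355–374, 2013.

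[18] M. Karoubi. *K-Theory. An Introduction*. Springer, Berlin, 1978.

[19] M. Kech, P. Vrana and M.M. Wolf. The role of topology in quantum tomography. *J. Physics A*, 48: 265303, 2015.

[20] B. Kummer. Inclusions in general spaces: Hoelder stability, solution schemes and Ekeland's principle. *J. Math. Anal. Appl.*, 358: 327–344, 2009. Numbering as in the preprint of 18 June 2008.

[21] I.G. Macdonald. *Symmetric Functions and Hall Polynomials*. Second edition, Oxford University Press, 1995.

[22] K.H. Mayer. Elliptische Differentialoperatoren und Ganzzahligkeitssätze für charakteristische Zahlen. *Topology*, 4: 295–313, 1965.
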